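\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[scale=0.75]{geometry}
\usepackage{enumitem}
\setlist{nosep}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Pure-strategy equilibria in general Bayesian games:\\ a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
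\maketitle

\begin{abstract}
He, Sun, Sun and Zeng (2021) state that every Bayesian game with compact metric action spaces, payoffs continuous in actions, and ``decomposable coarser payoff-relevant information'' has a pure-strategy equilibrium. This statement is false, so it cannot be proved at full strength. We give a two-player zero-sum counterexample whose payoff decomposition has two terms. We then give a short, self-contained proof of a corrected theorem: such a game has a pure-strategy equilibrium if every player has either countably many actions or \emph{residual information}. The latter means that her private information is nowhere equivalent to her payoff-relevant information joined with the normalized weights of the decomposition. The corrected theorem contains the original one for one-term decompositions. If payoff-relevant information is countably generated and all weights have positive integral, residual information is also necessary for existence in all games with those weights.
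\end{abstract}

\noindent\textbf{Keywords}: Bayesian game; Nowhere equivalence; Pure-strategy equilibrium; Purification; Counterexample

\section{Introduction}

Bayesian games with a continuum of actions are standard models of auctions and of competition under private information. Suppose that action spaces are compact metric, payoffs are integrably bounded and continuous in actions, and the prior is absolutely continuous with respect to the product of its marginals. Then an equilibrium in behavioral strategies exists \citep{MW1985,Balder1988}. An equilibrium in pure strategies need not exist, even with independent atomless types \citep{KRS1999}. One therefore looks for conditions on the information structure that make randomization unnecessary.

\citet{HSSZ2021}, henceforth HSSZ, propose the condition of decomposable coarser payoff-relevant information (DCPI).\footnote{All references to HSSZ are to the arXiv version of June 2021.} It requires each density-weighted payoff to be a sum of $J$ terms. Each term is a function of the actions and of coarse information about the types, multiplied by one weight per player. The weight may depend on that player's entire type. Their main result, Theorem~1, says that a DCPI game with payoffs continuous in actions has a pure-strategy equilibrium.

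That theorem is false. Example~\ref{ex} below is a zero-sum forecasting game that satisfies DCPI with $J=2$ and has no pure-strategy equilibrium. The reason is that DCPI leaves each player some information beyond the coarse part, but does not keep this information out of the weights. A player's incentives can then force her action to reveal her whole type, and nothing is left for her to randomize with.

We prove the following in its place. In all three statements, action spaces are compact metric and payoffs are continuous in actions.
\begin{itemize}
\item A DCPI game has a pure-strategy equilibrium if each player has a countable action space or has \emph{residual information}, that is, information beyond both the coarse part and the ratios of her weights (Theorem~\ref{thm:exist}). In particular, the HSSZ statement is true for $J=1$.
\item Fix countably generated coarse information and weights with positive integrals. Then all DCPI games with these data have pure-strategy equilibria if and only if every player has residual information (Proposition~\ref{prop:nec}).
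\item The HSSZ statement holds for all games with a given common action space if and only if that space is countable (Proposition~\ref{prop:X}).
\end{itemize}

The proof under residual information is short. One extreme-point argument finds a fair coin inside a player's type, repetition gives a uniform random variable, and a quantile transform turns a behavioral equilibrium into a pure one. No result of HSSZ is used, and neither is the theory of conditional distributions of correspondences on which their argument rests. We also prove the existence of the behavioral equilibrium. The replacement step needs only a measurability condition in place of continuity (Theorem~\ref{thm:pur}).

Purification goes back to \citet{DWW1951}, and was applied to finite-action Bayesian games by \citet{RR1982} and \citet{MW1985}. See \citet{Edwards1987} and \citet{KR2009} for countably many actions, and \citet{HS2019} for finite-action games with correlated types and interdependent payoffs. For uncountable action spaces, \citet{LS2006} and \citet{Podczeck2009} use rich type spaces, and \citet{HS2014} use relative diffuseness. Our example adapts the mechanism of the counterexamples in \citet{KRS1999} and \citet{LS2006}, where an action must equal plus or minus the type.

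The closest antecedents of our positive argument are \citet{HS2014} and \citet{GP2015}. The latter, following \citet{Aumann1974}, obtain short purification proofs by locating a randomization device in a player's information, and we borrow this idea. Lemma~\ref{lem:coin}, which supplies the device, is known \citep{Maharam1942,HSS2017,Delbaen2020}. We prove it by the extreme-point method of \citet{Lindenstrauss1966}. The countable case is a conditional Lyapunov theorem in the manner of \citet{DE1976}; see also \citet{AS2022}. With trivial coarse information, residual information corresponds to the conditional atomlessness of a family of measures in \citet{SSWW2019}. To our knowledge, the refutation of the HSSZ theorem and the characterization in Proposition~\ref{prop:nec} are new.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:dcpi} recalls DCPI, gives the counterexample and defines residual information. Sections~\ref{sec:exist} and~\ref{sec:pur} treat existence and purification. Section~\ref{sec:app} contains the proofs.

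\section{General Bayesian games}\label{sec:model}

The model is that of HSSZ.

\paragraph{Players and types}
The players are $I=\{1,\dots,n\}$, $n\ge2$. Player~$i$ learns a type $t_i$ in a measurable space $(T_i,\cT_i)$. The prior $\lambda$ on $T=\prod_iT_i$ has marginals $\lambda_i$ and a density $q$ with respect to $\otimes_i\lambda_i$.

\paragraph{Actions and payoffs}
Each action space $A_i$ is a nonempty compact metric space, and $A=\prod_iA_i$. Each payoff $u_i\colon A\times T\to\mathbb R$ is jointly measurable, and $|u_i|$ is bounded by a $\lambda$-integrable function of $t$. The \emph{density-weighted payoff} is $w_i(a,t)=u_i(a,t)q(t)$. Payoffs are \emph{continuous in actions} if every $u_i(\cdot,t)$ is continuous.

\paragraph{Strategies and equilibria}
A behavioral strategy $h_i$ is a transition probability from $T_i$ to $A_i$. A pure strategy is a measurable map from $T_i$ to $A_i$. The profile $h$ gives player~$k$ the expected payoff
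\[
U_k(h)=\int_T\int_A w_k(a,t)\prod_{\ell\in I}h_\ell(t_\ell;\dd a_\ell)\,\mathop{\otimes}_{\ell\in I}\lambda_\ell(\dd t_\ell).
\]
It is an equilibrium if no player gains by switching to another behavioral strategy. Our nonexistence arguments use only pure deviations.

\section{Decomposable coarser payoff-relevant information}\label{sec:dcpi}

Let $(\Omega,\cT,\mu)$ be a probability space and $\cG\subseteq\cT$ a $\sigma$-algebra. Then $\cT$ is \emph{nowhere equivalent} to $\cG$ under $\mu$ if every $D\in\cT$ of positive measure has a subset $E\in\cT$ that is not almost everywhere equal to $D\cap G$ for any $G\in\cG$.

Each player has a $\sigma$-algebra $\cF_i\subseteq\cT_i$ of \emph{payoff-relevant information}. HSSZ assume that $\lambda_i$ is atomless on $\cF_i$. Our example satisfies this assumption, and our positive results do not need it.

\begin{defn}[HSSZ]\label{def:dcpi}
A game has \emph{DCPI} if each $\cT_i$ is nowhere equivalent to $\cF_i$ under $\lambda_i$ and, for some integer $J\ge1$,
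\begin{equation}\label{eq:dec}
w_k(a,t)=\sum_{j=1}^J w_k^j(a,t)\prod_{\ell\in I}\rho_\ell^j(t_\ell)\qquad(k\in I).
\end{equation}
Here each $w_k^j(a,\cdot)$ is $\otimes_\ell\cF_\ell$-measurable and $\otimes_\ell\lambda_\ell$-integrable, and each \emph{weight} $\rho_\ell^j$ is nonnegative, $\cT_\ell$-measurable and $\lambda_\ell$-integrable.
\end{defn}

\begin{exam}\label{ex}
An unobserved state $\theta$ is $0$ or $1$ with equal probability. Given $\theta$, two players draw independent types from $[0,1]$, with its Borel $\sigma$-algebra. The density is $2t$ if $\theta=1$ and $2(1-t)$ if $\theta=0$. Each player chooses $a_i\in[-1,1]$, and player~2 pays player~1
\[
v(a,\theta)=(|a_2|-\theta)^2-(|a_1|-\theta)^2+\sin(a_1a_2).
\]
Thus $u_1(a,t)=-u_2(a,t)=\bE[v(a,\theta)\mid t]$.\footnote{Set $u_i=0$ at the two points $t=(0,1)$ and $t=(1,0)$, where the prior density vanishes.} Let $\cF_i$ be generated by the binary digits of $t_i$ in even positions.
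\end{exam}

\begin{claim}\label{claim}
The game in Example~\ref{ex} has bounded payoffs that are continuous in actions, and has DCPI with $J=2$. It has no pure-strategy equilibrium.
\end{claim}

The type $t_i$ is player~$i$'s posterior probability of $\theta=1$. In equilibrium the quadratic terms force $|a_i|=t_i$. The sine term then requires the sign of $a_i$ to be a fair coin given $t_i$, which is impossible for a pure strategy.

To repair the condition we must take the weights into account. Put $r_i=\sum_j\rho_i^j$. If some $r_i$ vanishes almost everywhere, then all expected payoffs are zero; we exclude this trivial case. Define
\[
\mu_i(\dd t_i)=\frac{r_i(t_i)\,\lambda_i(\dd t_i)}{\int r_i\,\dd\lambda_i},\qquad
\pi_i=\frac{(\rho_i^1,\dots,\rho_i^J)}{r_i},\qquad
\cG_i=\cF_i\vee\sigma(\pi_i),
\]
with $\pi_i=0$ where $r_i=0$.

\begin{defn}
Player~$i$ has \emph{residual information} if $\cT_i$ is nowhere equivalent to $\cG_i$ under $\mu_i$.
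\end{defn}

Let $C=\prod_\ell\int r_\ell\,\dd\lambda_\ell$ and $\bar w_k=C\sum_jw_k^j\prod_\ell\pi_\ell^j$. By \eqref{eq:dec}, $\bar w_k=Cw_k/\prod_\ell r_\ell$ where $\prod_\ell r_\ell>0$, and $\bar w_k=w_k=0$ elsewhere. Hence $|\bar w_k|$ is bounded by a $\otimes_\ell\mu_\ell$-integrable function of $t$, and
\begin{equation}\label{eq:U}
U_k(h)=\int_T\int_A\bar w_k(a,t)\prod_{\ell\in I}h_\ell(t_\ell;\dd a_\ell)\,\mathop{\otimes}_{\ell\in I}\mu_\ell(\dd t_\ell).
\end{equation}
By its definition, $\bar w_k(a,\cdot)$ is $\otimes_\ell\cG_\ell$-measurable. If payoffs are continuous in actions, then $\bar w_k(\cdot,t)$ is continuous as well, and therefore
\begin{equation}\label{eq:meas}
\text{each }\bar w_k\text{ is }\cB(A)\otimes\bigl(\otimes_\ell\cG_\ell\bigr)\text{-measurable.}
\end{equation}
We make no continuity assumption on the individual components $w_k^j$.

\section{The existence result}\label{sec:exist}

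\subsection{Existence of pure-strategy equilibria}

\begin{thm}\label{thm:exist}
Consider a DCPI game with payoffs continuous in actions. If each player has residual information or a countable action space, then the game has a pure-strategy equilibrium.
\end{thm}

Neither alternative in the hypothesis can be relaxed, in the following sense.

\begin{prop}\label{prop:nec}
Fix the spaces $(T_i,\cT_i,\lambda_i)$, countably generated $\sigma$-algebras $\cF_i$ to which the $\cT_i$ are nowhere equivalent, and weights with $0<\int\rho_i^j\,\dd\lambda_i<\infty$ for all $i,j$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every DCPI game with these data and with payoffs continuous in actions has a pure-strategy equilibrium.
\item Every player has residual information.
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:X}
Let $X$ be a nonempty compact metric space. Consider all DCPI games with payoffs continuous in actions in which every action space is $X$. They all have pure-strategy equilibria if and only if $X$ is countable.
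\end{prop}

In two further cases the HSSZ statement needs no change.

\begin{coro}\label{cor:one}
A DCPI game with payoffs continuous in actions has a pure-strategy equilibrium if $J=1$, or if every weight $\rho_i^j$ is $\cF_i$-measurable.
\end{coro}

Next, consider conditionally independent types. An unobserved state $j\in\{1,\dots,J\}$ has probability $\tau^j>0$. Given $j$, the types are independent with laws $\lambda_i^j$. Player~$k$ receives a bounded payoff $v_k(a,j,t)$ that is continuous in $a$ and $\otimes_\ell\cF_\ell$-measurable in $t$. Let $\beta_i=(\tau^j\,\dd\lambda_i^j/\dd\lambda_i)_j$ be player~$i$'s posterior over the states.

\begin{coro}\label{cor:ci}
If each $\cT_i$ is nowhere equivalent to $\cF_i\vee\sigma(\beta_i)$ under $\lambda_i$, then this game has a pure-strategy equilibrium.
\end{coro}

Corollaries~1 and~2 of HSSZ have $\cF_i$ in place of $\cF_i\vee\sigma(\beta_i)$. Example~\ref{ex} refutes both.

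\subsection{Where the original argument fails}\label{sec:fail}

The fixed-point argument of HSSZ relies on their Lemma~2(1). That lemma asserts the convexity of the set of vectors of conditional laws that pure strategies induce under several measures at once. Take the type space and the $\cF_i$ of Example~\ref{ex}, the measures $2t\,\dd t$ and $2(1-t)\,\dd t$, and the pure strategies $t$ and $-t$. Convexity would give an $f$ whose law under each measure is the average of the laws of $t$ and $-t$. Then $f$ would be uniform on $[-1,1]$ under Lebesgue measure $\eta$, and
\[
\int_0^1(|f|-t)^2\,\dd t=\int_0^1f^2\,\dd t-\int_0^12t|f|\,\dd t+\tfrac13=\tfrac13-\tfrac23+\tfrac13=0 .
\]
However,
\begin{equation}\label{eq:no}
\text{no measurable $f$ with $|f(t)|=t$ a.e.\ is uniform on $[-1,1]$.}
\end{equation}
Indeed, $P=\{f>0\}$ would satisfy $\eta(P\cap B)=\eta(B)/2$ for all Borel $B\subseteq[0,1]$. The choices $B=P$ and $B=[0,1]$ are incompatible. This is the obstruction found by \citet{LS2006}. The proof in HSSZ also treats the interim payoff as $\cF_i$-measurable, although it contains the factors $\rho_i^j(t_i)$.

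\section{Purification}\label{sec:pur}

Here payoffs need not be continuous.

\begin{defn}
A pure strategy $f_i$ \emph{replaces} a behavioral strategy $g_i$ if $U_k(f_i,h_{-i})=U_k(g_i,h_{-i})$ for every player $k$ and every behavioral profile $h_{-i}$.
\end{defn}

\begin{thm}\label{thm:pur}
In a DCPI game, every behavioral strategy of player~$i$ is replaced by some pure strategy if either
\begin{enumerate}[label=(\alph*)]
\item player~$i$ has residual information and \eqref{eq:meas} holds, or
\item $A_i$ is countable.
\end{enumerate}
If every player satisfies (a) or (b), then for each behavioral equilibrium there is a pure-strategy equilibrium with the same expected payoffs.
\end{thm}

Condition \eqref{eq:meas} also holds when every $w_k^j$ is $\cB(A)\otimes(\otimes_\ell\cF_\ell)$-measurable. Theorem~\ref{thm:pur} can therefore be combined with existence results for behavioral equilibria in discontinuous games, such as those of \citet{CM2018} and \citet{HY2016}.

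\begin{rmk}
Theorem~2 of HSSZ asserts more: the pure strategy should also lie in the support of the behavioral strategy and preserve its distribution conditional on $\cF_i$. By \eqref{eq:no}, this is impossible for $g_i(t)=\frac12(\delta_t+\delta_{-t})$ on the type space of Example~\ref{ex}, whatever the payoffs. So the sufficiency part of that theorem fails even for $J=1$. Example~\ref{ex} also refutes their Proposition~2, since a zero-sum game with payoffs continuous in actions is uniformly payoff secure and has constant aggregate payoff.
\end{rmk}

\section{Appendix}\label{sec:app}

\subsection{Technical preparations}

Besides basic measure theory and functional analysis, we use two classical theorems about a nonempty compact convex subset $\cK$ of a locally convex Hausdorff space. First, $\cK$ has an extreme point (Krein--Milman). Second, a correspondence from $\cK$ to itself with closed graph and nonempty convex values has a fixed point (\citealp{Fan1952}; \citealp{Glicksberg1952}).

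Nowhere equivalence of $\cT$ to $\cG$ under $\mu$ is preserved when
\begin{enumerate}[label=(N\arabic*)]
\item $\mu$ is replaced by a probability measure $\mu'\ll\mu$;
\item a countable $\cT$-measurable partition is adjoined to $\cG$.
\end{enumerate}
To see this, note that a set $E$ that works for a subset of $D$ also works for $D$. For (N1), shrink $D$ to $D\cap\{\dd\mu'/\dd\mu>0\}$, where the two measures have the same null sets. For (N2), shrink $D$ into one cell of the partition, where the two $\sigma$-algebras have the same trace.

\begin{lem}\label{lem:coin}
$\cT$ is nowhere equivalent to $\cG$ under $\mu$ if and only if some $\cT$-measurable $\xi$ is uniform on $[0,1]$ and independent of $\cG$.
\end{lem}

\begin{proof}
Assume nowhere equivalence. The set
\[
\cK=\{\varphi\in L^2(\mu): |\varphi|\le1,\ \bE[\varphi\mid\cG]=0\}
\]
is nonempty, convex and weakly compact. Let $\varphi$ be an extreme point. Suppose that $D=\{|\varphi|\le1-\epsilon\}$ has positive measure for some $\epsilon>0$. Take $E\subseteq D$ as in the definition, and put
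\[
\psi=\one_E\,\mu(D\mid\cG)-\one_D\,\mu(E\mid\cG).
\]
Then $|\psi|\le\one_D$ and $\bE[\psi\mid\cG]=0$, so $\varphi\pm\epsilon\psi\in\cK$, and extremality gives $\psi=0$. Thus $\mu(E\mid\cG)=0$ a.e.\ on $D\setminus E$. Since $\mu(E\mid\cG)>0$ a.e.\ on $E$, we get $E=D\cap\{\mu(E\mid\cG)>0\}$ a.e., contrary to the choice of $E$. Hence $\varphi=\pm1$ a.e., and $\varphi$ is a fair coin independent of $\cG$.

By (N2) we can repeat the construction, obtaining fair coins $\varphi_m$ independent of $\cG\vee\sigma(\varphi_1,\dots,\varphi_{m-1})$. Take $\xi=\sum_{m\ge1}2^{-m}\one_{\{\varphi_m=1\}}$.

Conversely, let $\xi$ be given, and suppose that the definition fails for a set $D$ of positive measure. For each rational $c\in[0,1]$ choose $G_c\in\cG$ with $D\cap\{\xi\le c\}=D\cap G_c$ a.e. The function $\zeta(\omega)=\min\{1,\inf\{c:\omega\in G_c\}\}$ is $\cG$-measurable and equals $\xi$ a.e.\ on $D$. But independence gives $\mu(\xi=\zeta)=0$.
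\end{proof}

The next lemma is due to \citet{MW1985} and \citet{Balder1988}. We include the usual proof.

\begin{lem}\label{lem:beh}
A game as in Section~\ref{sec:model} with payoffs continuous in actions has a behavioral equilibrium.
\end{lem}

\begin{proof}
Identify $h_i$, modulo null sets, with the map $c\mapsto\int c(a)\,h_i(\cdot\,;\dd a)$ from $C(A_i)$ to $L^\infty(\lambda_i)$. The maps so obtained are exactly the positive linear maps that send $1$ to $1$. (Apply the Riesz theorem pointwise on a countable dense rational subspace of $C(A_i)$ containing $1$.) They form a closed convex subset $S_i$ of a product of weak$^*$ compact balls, indexed by $c$. So $S_i$ is compact.

Each $w_k$ belongs to $L^1(\otimes_\ell\lambda_\ell;C(A))$. Linear combinations of the products $\prod_\ell\one_{D_\ell}(t_\ell)c_\ell(a_\ell)$ are dense in this space, by approximation with rectangles and the Stone--Weierstrass theorem. The expected value of such a product is $\prod_\ell\int_{D_\ell}\int c_\ell\,\dd h_\ell\,\dd\lambda_\ell$, which is continuous on $\prod_\ell S_\ell$. An $L^1$ error of $\epsilon$ changes expected values by at most $\epsilon$, uniformly in $h$. Hence $U_k$ is continuous, and it is affine in $h_k$. The best-reply correspondence therefore has a closed graph and nonempty convex values, and so has a fixed point.
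\end{proof}

\subsection{Proofs of Theorems~\ref{thm:exist} and~\ref{thm:pur} and the corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:pur}(a)]
Fix $g_i$, and identify the measurable space $A_i$ with a Borel subset of $[0,1]$. Let $\nu$ be the measure $\mu_i(\dd t)\,g_i(t;\dd a)$, restricted to $\cG_i\otimes\cB([0,1])$. Let $\Phi(t,\cdot)$ be a regular conditional distribution function of $a$ given $\cG_i$ under $\nu$. By Lemma~\ref{lem:coin}, there is a $\cT_i$-measurable $\xi$ that is uniform and independent of $\cG_i$ under $\mu_i$. Put
\[
f_i(t)=\inf\{x\in[0,1]:\Phi(t,x)\ge\xi(t)\}.
\]
Then $\{f_i\le x\}=\{\xi\le\Phi(\cdot,x)\}$, so $f_i$ is $\cT_i$-measurable. For $G\in\cG_i$, independence gives
\[
\mu_i\bigl(G\cap\{f_i\le x\}\bigr)=\int_G\Phi(t,x)\,\mu_i(\dd t)=\nu\bigl(G\times[0,x]\bigr).
\]
Thus $(t,f_i(t))$ has law $\nu$. In particular $f_i\in A_i$ holds $\mu_i$-a.e., and we redefine $f_i$ on a $\mu_i$-null set so that it holds everywhere. By \eqref{eq:U} and \eqref{eq:meas}, expected payoffs depend on player~$i$'s strategy only through the measure it induces on $\cG_i\otimes\cB(A_i)$. So $f_i$ replaces $g_i$.
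\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pur}(b)]
We drop the index $i$ from $\mu_i,\pi_i,\cF_i$, and take expectations under $\mu$.

\emph{Step 1: for every $D$ with $\mu(D)>0$ there is a nonzero $\psi$ with $|\psi|\le\one_D$ and $\bE[\psi\pi\mid\cF]=0$.}
By (N1), Lemma~\ref{lem:coin} applies to $\cF$ under $\mu(\cdot\mid D)$. It splits $D$ into sets $D_0,\dots,D_J$ with $\mu(D_m\mid\cF)=\mu(D\mid\cF)/(J+1)$. The $J+1$ vectors $\bE[\one_{D_m}\pi\mid\cF]\in\mathbb R^J$ are linearly dependent at every point. Gaussian elimination gives $\cF$-measurable coefficients $\alpha_m$ of a linear relation among them, with $\sum_m\alpha_m^2=1$. Then $\psi=\sum_m\alpha_m\one_{D_m}$ works, because $\bE[\psi^2]=\mu(D)/(J+1)>0$.

\emph{Step 2: choice of $f_i$.}
Write $\gamma_b=g_i(\cdot\,;\{b\})$ for $b\in A_i$. Let $\cK$ consist of the families $(p_b)_{b\in A_i}$ in $L^2(\mu)$ with
\begin{equation}\label{eq:K}
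p_b\ge0,\qquad\sum_bp_b\le1,\qquad\bE[p_b\pi\mid\cF]=\bE[\gamma_b\pi\mid\cF]\quad(b\in A_i).
\end{equation}
This set contains $(\gamma_b)$, is convex, and is compact in the product of the weak topologies. Let $(p_b)$ be an extreme point. The coordinates of $\pi$ sum to one a.e., so $\bE[p_b]=\bE[\gamma_b]$, and hence $\sum_bp_b=1$ a.e. Suppose that two coordinates $p_b,p_{b'}$ are both at least $\epsilon>0$ on a set $D$ of positive measure. With $\psi$ from Step~1, changing them to $p_b\pm\epsilon\psi$ and $p_{b'}\mp\epsilon\psi$ contradicts extremality. As $A_i$ is countable, there is a pure strategy $f_i$ with $p_b=\one_{\{f_i=b\}}$ a.e.\ for all $b$.

\emph{Step 3: payoffs.}
Fix $k$, $a_{-i}$, and a $t_{-i}$ at which the bound on $|\bar w_k|$ is $\mu$-integrable in $t_i$; almost every $t_{-i}$ qualifies. For each $b$, the function $\bar w_k(b,a_{-i},\cdot,t_{-i})$ has the form $c_b\cdot\pi$ with an $\cF$-measurable vector $c_b$. By \eqref{eq:K},
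\[
\int_{\{|c_b|\le N\}}(c_b\cdot\pi)(p_b-\gamma_b)\,\dd\mu=0 .
\]
Let $N\to\infty$ and sum over $b$, using dominated convergence. Then integrate over $(a_{-i},t_{-i})$. By \eqref{eq:U}, $f_i$ replaces $g_i$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:pur}]
Let $g$ be an equilibrium, and let $f_i$ replace $g_i$ for each $i$. Substituting one player at a time gives, for every $k$ and $h_k$,
\[
U_k(h_k,f_{-k})=U_k(h_k,g_{-k})\le U_k(g)=U_k(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Continuity gives \eqref{eq:meas}. Apply Theorem~\ref{thm:pur} to the equilibrium from Lemma~\ref{lem:beh}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:one} and~\ref{cor:ci}]
If $J=1$, then $\pi_i$ takes only the values $0$ and $1$. If the weights are $\cF_i$-measurable, then $\cG_i=\cF_i$. In both cases (N1) and (N2) give residual information. For Corollary~\ref{cor:ci}, the density-weighted payoff is
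\[
w_k(a,t)=\sum_j(\tau^j)^{1-n}v_k(a,j,t)\prod_\ell\beta_\ell^j(t_\ell).
\]
This is \eqref{eq:dec} with $r_i=1$, $\mu_i=\lambda_i$ and $\pi_i=\beta_i$. The hypothesis gives both DCPI and residual information. Theorem~\ref{thm:exist} applies in each case.
\end{proof}

\subsection{Proof of Claim~\ref{claim}}

The marginals $\lambda_i$ are Lebesgue measure, $q(t)=2t_1t_2+2(1-t_1)(1-t_2)$, and
\[
w_1(a,t)=-w_2(a,t)=2v(a,1)\,t_1t_2+2v(a,0)\,(1-t_1)(1-t_2).
\]
This is \eqref{eq:dec} with $\rho_\ell^1(t_\ell)=t_\ell$, $\rho_\ell^2(t_\ell)=1-t_\ell$, and components that do not depend on types. The even digits of $t_i$ form a uniform variable, so $\lambda_i$ is atomless on $\cF_i$. The odd digits form a uniform variable independent of $\cF_i$, so $\cT_i$ is nowhere equivalent to $\cF_i$ by Lemma~\ref{lem:coin}. Hence DCPI holds. Each $u_i(\cdot,t)$ is, up to sign, an average of $v(\cdot,0)$ and $v(\cdot,1)$ or zero, so payoffs are bounded and continuous in actions.

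For a pure strategy $f_i$, put $L(f_i)=\int_0^1(|f_i(t)|-t)^2\,\dd t$. Since $\bE[\theta\mid t_i]=t_i$, we have $\bE(|f_i|-\theta)^2=L(f_i)+\frac16$. Therefore
\[
U_1(f)=-U_2(f)=L(f_2)-L(f_1)+\int_0^1\!\!\int_0^1\sin\bigl(f_1(t_1)f_2(t_2)\bigr)\,q(t_1,t_2)\,\dd t_1\,\dd t_2 .
\]

Suppose that $f$ is an equilibrium. Player~1's deviations $t\mapsto t$ and $t\mapsto-t$ yield $L(f_2)$ on average, because the sine is odd. So $U_1(f)\ge L(f_2)$, and likewise $U_2(f)\ge L(f_1)$. As $U_1+U_2=0$, all four numbers vanish. In particular $f_1(t)=s(t)\,t$ a.e., for a measurable $s$ with values in $\{-1,1\}$. Define the entire function
\[
H(y)=\int_0^1s(t)\sin(ty)\,\bigl[2(1-t)+2y(2t-1)\bigr]\,\dd t .
\]
For $y\in[0,1]$ the bracket equals $q(t,y)$. Let player~2 of type $y$ play $-y$ if $H(y)\ge0$, and $y$ otherwise. This earns $\int_0^1|H(y)|\,\dd y$, which cannot exceed $U_2(f)=0$. Hence $H\equiv0$. The coefficients of the odd powers of $y$ in $H$ give
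\[
\int_0^1s(t)\,t(1-t)\,t^{2m}\,\dd t=0\qquad(m=0,1,2,\dots).
\]
Polynomials in $t^2$ are dense in $C[0,1]$, so $s(t)\,t(1-t)=0$ a.e. This contradicts $|s|=1$.\qed

\subsection{Proofs of Propositions~\ref{prop:nec} and~\ref{prop:X}}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Theorem~\ref{thm:exist} shows that (ii) implies (i). Assume (i). By symmetry it suffices to treat player~1. Write $\cF_1=\sigma(\phi)$ with $\phi\colon T_1\to[0,1]$. Then $z=(\phi,\pi_1)$ takes values in $Z=[0,1]\times[0,1]^J$ and generates $\cG_1$.

Take the prior $\otimes_\ell\lambda_\ell$. Player~1 chooses $(x,s)\in Z\times[0,1]$, where $x=(x^0,x')$. Player~2 chooses $b\in[-1,1]^{\mathbb N}$. Any other player has one action and payoff zero. Let $P_1,P_2,\dots$ list the functions $M(x)\bigl(s^d-\frac1{d+1}\bigr)$, where $d\ge1$ and $M$ is a monomial with coefficient one (possibly $M=1$). Put
\[
K(x,s,b)=\sum_{m\ge1}2^{-m}b_mP_m(x,s).
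\]
This function is continuous, and its integral over $s\in[0,1]$ is zero. Let $e_j$ be the $j$th unit vector of $\mathbb R^J$, and let $\kappa_j=\prod_{\ell\ne1}\int\rho_\ell^j\,\dd\lambda_\ell>0$. Define the payoffs by \eqref{eq:dec} with
\[
w_2^j=\frac{K}{\kappa_j},\qquad
w_1^j=-\frac{(x^0-\phi(t_1))^2+|x'-e_j|^2+K}{\kappa_j}.
\]

By (i) there is a pure-strategy equilibrium $f$. Write $f_1=(x(\cdot),s(\cdot))$, and set $c=\int r_1\,\dd\lambda_1$ and $c_0=c\int(1-|\pi_1|^2)\,\dd\mu_1$. Where $r_1>0$, we have $\sum_j\pi_1^j|x'-e_j|^2=|x'-\pi_1|^2+1-|\pi_1|^2$. Hence
\[
U_1(f)+U_2(f)=-c_0-c\int|x-z|^2\,\dd\mu_1 .
\]
Player~1's deviations $t_1\mapsto(z(t_1),y)$ yield $-c_0$ on average over $y\in[0,1]$, so $U_1(f)\ge-c_0$. Player~2's deviation $b=0$ gives $U_2(f)\ge0$. Therefore $x=z$ holds $\mu_1$-a.e., and $U_2(f)=0$.

A constant action $b$ now gives player~2 the payoff $c\int K(z,s,b)\,\dd\mu_1$, which must be nonpositive. Taking $b$ to be plus or minus a unit vector, we get $\int P_m(z,s)\,\dd\mu_1=0$ for all $m$. That is,
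\[
\int M(z)\,s^d\,\dd\mu_1=\frac1{d+1}\int M(z)\,\dd\mu_1\qquad\text{for all $M$ and $d$.}
\]
A measure on a cube is determined by its moments. So under $\mu_1$, the variable $s$ is uniform and independent of $z$. By Lemma~\ref{lem:coin}, player~1 has residual information.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:X}]
For countable $X$, apply Theorem~\ref{thm:exist}. An uncountable $X$ contains a Cantor set, which maps continuously onto $[-1,1]$. By Tietze's theorem this map extends to a continuous surjection $\chi\colon X\to[-1,1]$. It has a Borel right inverse: take the least preimage in the Cantor set. In Example~\ref{ex}, let the players choose $x_i\in X$ and put $a_i=\chi(x_i)$. The new game has DCPI and payoffs continuous in actions. Every pure strategy of Example~\ref{ex} lifts to it. So a pure-strategy equilibrium $(f_1,f_2)$ of the new game would give the equilibrium $(\chi\circ f_1,\chi\circ f_2)$ of Example~\ref{ex}, contradicting Claim~\ref{claim}.
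\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Askoura and Sbihi(2022)]{AS2022}
Y.~Askoura and M.~Sbihi, A bang-bang principle for the conditional expectation vector measure, arXiv:2201.13196, 2022.

\bibitem[Aumann(1974)]{Aumann1974}
R.~J. Aumann, Subjectivity and correlation in randomized strategies, \emph{J. Math. Econ.} 1 (1974), 67--96.

\bibitem[Balder(1988)]{Balder1988}
E.~J. Balder, Generalized equilibrium results for games with incomplete information, \emph{Math. Oper. Res.} 13 (1988), 265--276.

\bibitem[Carbonell-Nicolau and McLean(2018)]{CM2018}
O.~Carbonell-Nicolau and R.~P. McLean, On the existence of Nash equilibrium in Bayesian games, \emph{Math. Oper. Res.} 43 (2018), 100--129.

\bibitem[Delbaen(2020)]{Delbaen2020}
F.~Delbaen, Conditionally atomless extensions of sigma algebras, arXiv:2003.09254, 2020.

\bibitem[Dvoretzky et~al.(1951)]{DWW1951}
A.~Dvoretzky, A.~Wald and J.~Wolfowitz, Elimination of randomization in certain statistical decision procedures and zero-sum two-person games, \emph{Ann. Math. Statist.} 22 (1951), 1--21.

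\bibitem[Dynkin and Evstigneev(1976)]{DE1976}
E.~B. Dynkin and I.~V. Evstigneev, Regular conditional expectations of correspondences, \emph{Theory Probab. Appl.} 21 (1976), 325--338.

\bibitem[Edwards(1987)]{Edwards1987}
D.~A. Edwards, On a theorem of Dvoretsky, Wald, and Wolfowitz concerning Liapounov measures, \emph{Glasgow Math. J.} 29 (1987), 205--220.

\bibitem[Fan(1952)]{Fan1952}
K.~Fan, Fixed-point and minimax theorems in locally convex topological linear spaces, \emph{Proc. Natl. Acad. Sci. USA} 38 (1952), 121--126.

\bibitem[Glicksberg(1952)]{Glicksberg1952}
I.~L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, \emph{Proc. Amer. Math. Soc.} 3 (1952), 170--174.

\bibitem[Greinecker and Podczeck(2015)]{GP2015}
M.~Greinecker and K.~Podczeck, Purification and roulette wheels, \emph{Econ. Theory} 58 (2015), 255--272.

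\bibitem[He and Sun(2014)]{HS2014}
W.~He and X.~Sun, On the diffuseness of incomplete information game, \emph{J. Math. Econ.} 54 (2014), 131--137.

\bibitem[He and Sun(2019)]{HS2019}
W.~He and Y.~Sun, Pure-strategy equilibria in Bayesian games, \emph{J. Econ. Theory} 180 (2019), 11--49.

\bibitem[He et~al.(2017)]{HSS2017}
W.~He, X.~Sun and Y.~Sun, Modeling infinitely many agents, \emph{Theoret. Econ.} 12 (2017), 771--815.

\bibitem[He, Sun, Sun and Zeng(2021)]{HSSZ2021}
W.~He, X.~Sun, Y.~Sun and Y.~Zeng, Characterization of equilibrium existence and purification in general Bayesian games, arXiv preprint, June 2021.

\bibitem[He and Yannelis(2016)]{HY2016}
W.~He and N.~C. Yannelis, Existence of equilibria in discontinuous Bayesian games, \emph{J. Econ. Theory} 162 (2016), 181--194.

\bibitem[Khan and Rath(2009)]{KR2009}
M.~A. Khan and K.~P. Rath, On games with incomplete information and the Dvoretsky--Wald--Wolfowitz theorem with countable partitions, \emph{J. Math. Econ.} 45 (2009), 830--837.

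\bibitem[Khan et~al.(1999)]{KRS1999}
M.~A. Khan, K.~P. Rath and Y.~Sun, On a private information game without pure strategy equilibria, \emph{J. Math. Econ.} 31 (1999), 341--359.

\bibitem[Lindenstrauss(1966)]{Lindenstrauss1966}
J.~Lindenstrauss, A short proof of Liapounoff's convexity theorem, \emph{J. Math. Mech.} 15 (1966), 971--972.

\bibitem[Loeb and Sun(2006)]{LS2006}
P.~Loeb and Y.~Sun, Purification of measure-valued maps, \emph{Illinois J. Math.} 50 (2006), 747--762.

\bibitem[Maharam(1942)]{Maharam1942}
D.~Maharam, On homogeneous measure algebras, \emph{Proc. Natl. Acad. Sci. USA} 28 (1942), 108--111.

\bibitem[Milgrom and Weber(1985)]{MW1985}
P.~R. Milgrom and R.~J. Weber, Distributional strategies for games with incomplete information, \emph{Math. Oper. Res.} 10 (1985), 619--632.

\bibitem[Podczeck(2009)]{Podczeck2009}
K.~Podczeck, On purification of measure-valued maps, \emph{Econ. Theory} 38 (2009), 399--418.

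\bibitem[Radner and Rosenthal(1982)]{RR1982}
R.~Radner and R.~W. Rosenthal, Private information and pure-strategy equilibria, \emph{Math. Oper. Res.} 7 (1982), 401--409.

\bibitem[Shen et~al.(2019)]{SSWW2019}
J.~Shen, Y.~Shen, B.~Wang and R.~Wang, Distributional compatibility for change of measures, \emph{Finance Stoch.} 23 (2019), 761--794.

\end{thebibliography}

\end{document}
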